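# Rapid Stabilization of a Fully Coupled Timoshenko Beam with Unknown Anti-Damping and Anti-Stiffness by One Linear Time-Varying Output Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a uniform Timoshenko beam with known interior coefficients $\varepsilon,\mu,a$. It is actuated at one end and has anti-damping $\theta\ne\sqrt\varepsilon$ and anti-stiffness $\xi$ at the other. For each known pair $(\theta,\xi)$ and each decay rate, Chen, Vazquez and Krstic designed a state feedback attaining that rate. We prove that, if the coupling coefficient $a$ is nonzero, a single linear feedback attains every rate for every such pair. More generally, any positive nonincreasing decay profile can be imposed in the $H^1\times L^2$ norm, up to a constant that depends on $(\theta,\xi)$. The feedback is time-varying, has memory, and measures only at the actuated end. For a compact set of pairs and a given rate it can be taken periodic, with transients bounded independently of the rate. We also prove three limitations of well-posed linear laws on an open set of pairs: finite-time convergence is impossible, static laws attain only bounded rates, and for $a=0$ all linear laws attain only bounded rates.

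## I. Introduction

The Timoshenko model describes beams in which shear and rotary inertia both matter. The coefficients inside such a beam come from its material and geometry. Those at an unactuated end represent friction or a surrounding flow, and are much harder to know. This paper asks whether they must be known in order to stabilize the beam rapidly.

Kim and Renardy [11] obtained exponential decay with boundary dampers. Krstic, Siranosian and Smyshlyaev [12] applied backstepping to a slender beam. Chen, Vazquez and Krstic [4] treated the full model with anti-damping and anti-stiffness at the uncontrolled end. Their main theorem provides, for given boundary coefficients and a given rate, a static full-state feedback attaining that rate in $H^1\times L^2$. The design has been carried over to multilayer beams [5] and to plates [9]. Wang and Wang [17] gave an observer-based law for a slender thermoelastic beam. Schmidt, Gehring and Irscheid [15] obtained finite-time convergence for a clamped beam by flatness. In these designs the gains are computed from a known boundary condition at the uncontrolled end.

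Unknown coefficients are usually handled by adaptation, which makes the feedback nonlinear. See Bresch-Pietri and Krstic [3] for a wave equation with unknown anti-damping, and the monograph [1]. In finite dimensions there is a linear alternative, based on periodic gains [10]. The closest idea to ours is due to Miller [14]. His controller probes the plant repeatedly in order to estimate, by linear operations, the input that an informed controller would apply. For the beam, each round of probing costs a round trip of the waves, so only finitely many rounds fit in a given time.

Our main observation is that two rounds suffice for any accuracy, because of the coupling between shear and bending. For $a\neq0$, which includes all physical beams, this improves the theorem of [4] in three ways.

1. One linear law works for all the boundary coefficients allowed in [4].
2. That law gives every exponential rate at once, and its decay profile can be prescribed freely.
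3. Only the displacement, the rotation and their velocities at the actuated end are measured.

The interior coefficients must still be known exactly, and the law is time-varying with memory. We prove that no static law has these properties. For $a=0$ we obtain the same conclusions when $\theta$ is known, and we prove that they fail when both boundary coefficients are unknown.

Besides Miller's idea, the design uses two classical tools: the factorization that yields absorbing boundary conditions [6], and the exchange of the roles of space and time [13].

Section II describes the model. Section III gives the controller and the main results. Section IV analyzes the ingredients of the controller, and Section V the closed loop. Section VI proves the limitations, and Section VII concludes.

## II. Problem Statement

For $x\in(0,1)$, the beam of [4] is

$$\varepsilon u_{tt}=u_{xx}-\alpha_x,\qquad \mu\alpha_{tt}=\alpha_{xx}+\frac a\varepsilon(u_x-\alpha),\tag{1}$$

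$$u_x(0,t)=\alpha(0,t)-\theta u_t(0,t)-\xi u(0,t)-d(t),\qquad \alpha_x(0,t)=0,\tag{2}$$

$$u_x(1,t)=V_1(t),\qquad \alpha_x(1,t)=V_2(t).\tag{3}$$

The constants $\varepsilon,\mu>0$ and $a\in\mathbb R$ are known, and $\varepsilon=\mu$ is allowed. We call the constant pair $p=(\theta,\xi)\in\mathbb R^2$ the *tip*. The force $d$ serves only to define well-posedness and as a tool in Section VI. All decay statements refer to $d=0$. We keep the hypothesis of [4].

**Assumption 1.** Every tip considered satisfies $\theta\ne\sqrt\varepsilon$.

Put $\tau_1=\sqrt\varepsilon$, $\tau_2=\sqrt\mu$, $\tau=\max\{\tau_1,\tau_2\}$, $\tau_0=\min\{\tau_1,\tau_2\}$ and $\beta=a/\varepsilon$. Let $w=(u,\alpha)^T$, $e_1=(1,0)^T$, and

$$D=\begin{bmatrix}\tau_1&0\\0&\tau_2\end{bmatrix},\ 
J=\begin{bmatrix}0&-1\\\beta&0\end{bmatrix},\ 
N=\begin{bmatrix}0&0\\0&-\beta\end{bmatrix},\ 
\Theta=\begin{bmatrix}\theta&0\\0&0\end{bmatrix},\ 
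\Xi=\begin{bmatrix}\xi&-1\\0&0\end{bmatrix}.$$

Then (1)–(3) become

$$D^2w_{tt}=w_{xx}+Jw_x+Nw,\qquad (w_x+\Theta w_t+\Xi w)|_{x=0}=-de_1,\qquad w_x|_{x=1}=V.\tag{4}$$

The state is $z=(w,w_t)\in\mathcal H=H^1(0,1)^2\times L^2(0,1)^2$, with the norm used in [4]:

$$\|z\|^2=\|u\|_{H^1}^2+\|\alpha\|_{H^1}^2+\|u_t\|_{L^2}^2+\|\alpha_t\|_{L^2}^2 .$$

A *solution of* (1) is a distributional solution for which $z$ is continuous in time with values in $\mathcal H$. The Riemann variables $Z=w_x+Dw_t$ and $Y=w_x-Dw_t$ satisfy

$$DZ_t=Z_x+R,\qquad DY_t=-Y_x-R,\qquad R=Jw_x+Nw.\tag{5}$$

Integration along characteristics shows that they are continuous in $x\in[0,1]$ with values in $L^2$ of any bounded time interval. This gives a meaning to the boundary conditions.

A causal *linear law*, with or without memory, is identified with the vector spaces $\mathcal C_t$ of solutions of (1) on $[0,t]$ that obey it. Restriction maps $\mathcal C_t$ into $\mathcal C_r$ for $r<t$. The law is *well posed* for a tip if, for all $t$, $z(0)\in\mathcal H$ and $d\in L^2(0,t)$, exactly one $w\in\mathcal C_t$ has this initial state and satisfies (2), and

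$$\sup_{[0,t]}\|z\|+\|w(0,\cdot)\|_{H^1(0,t)}\le C_t\big(\|z(0)\|+\|d\|_{L^2(0,t)}\big).$$

The law is *static* if, for $0<r<t$, $w\in\mathcal C_t$ holds exactly when $w|_{[0,r]}\in\mathcal C_r$ and $w(\cdot,r+\cdot)\in\mathcal C_{t-r}$. The law of [4] is static.

## III. Controller Design and Main Result

### A. Reduction of the beam to a Volterra equation at the tip

The map $X\mapsto DX+XD$ is invertible. By the implicit function theorem, the equation

$$L^2-\zeta JL+\zeta^2N=D^2,\qquad L(0)=D,\tag{6}$$

has a unique holomorphic solution $L(\zeta)=\sum_jL_j\zeta^j$ near $\zeta=0$. Its coefficients are real $2\times2$ matrices. Fix $\gamma_0\geq1$ such that the series $\Lambda(s)=sL(1/s)$ converges absolutely for $|s|\ge\gamma_0$. Then

$$(\Lambda-J)\Lambda=s^2D^2-N.\tag{7}$$

The causal operator with symbol $\Lambda$ is

$$\mathcal Ly=D\dot y+L_1y+\kappa*y,\qquad \kappa(t)=\sum_{j\ge0}L_{j+2}\frac{t^j}{j!},$$

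where $*$ is convolution over $[0,t]$. We introduce a new input $v$ by

$$V=-\mathcal Lw(1,\cdot)+v.\tag{8}$$

Let $y=w(0,\cdot)$ be the motion of the tip, so that $y_1=u(0,\cdot)$. We call $f=w_x(0,\cdot)+\mathcal Ly$ the *incoming wave*. By (4),

$$\mathcal T_py:=(D-\Theta)\dot y+(L_1-\Xi)y+\kappa*y=f+de_1.\tag{9}$$

Fix $T>8\tau$. Write $\|\varphi\|_\gamma=\|e^{-\gamma t}\varphi\|_{L^2(0,\infty)}$, and $L^2_\gamma$ for the corresponding space. Functions on subintervals are extended by zero. The next three lemmas are proved in Section IV-A.

**Lemma 1.** Let $K$ be a compact set of tips, and let $\gamma\geq\gamma_0$ be large enough. For $p\in K$, $z(0)\in\mathcal H$ and $v,d\in L^2_\gamma$, the system (4), (8) has a solution, unique on every interval $[0,t]$. With $C$ independent of $p\in K$,

$$\sup_te^{-\gamma t}\|z(t)\|+\sup_x\|(w,w_t,w_x)(x,\cdot)\|_\gamma\le C\big(\|z(0)\|+\|v\|_\gamma+\|d\|_\gamma\big).$$

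The same holds if $\mathcal L$ is replaced by $D\partial_t$ in (8).

**Lemma 2.** There are bounded linear operators $\mathcal E:\mathcal H\to L^2(0,T)^2$ and $\mathcal P:L^2(\tau,T)^2\to (L^2_{\gamma_0})^2$, independent of the tip, with the following properties for (4), (8).

1. If $\varphi$ vanishes before time $r$, then $\mathcal P\varphi$ vanishes before $r-\tau$.
2. If $v=\mathcal P\varphi$, then $f=\mathcal Ez(0)+\varphi$ on $(0,T)$.
3. If $z(0)=0$ and $v$ vanishes before time $r$, then $f$ vanishes before $r+\tau_0$.

**Lemma 3.** Let $I=[t-\tau,t+\tau]$ and $x_*\in\{0,1\}$. Every solution of (1) on $I$ satisfies

$$\|z(t)\|\le C\big(\|w(x_*,\cdot)\|_{H^1(I)}+\|w_x(x_*,\cdot)\|_{L^2(I)}\big),$$

where $C$ depends only on $\varepsilon,\mu,a$.

Lemma 3 uses no boundary condition. Taking $x_*=1$ shows that $z(t)$ is a bounded linear function of $w(1,\cdot)$ and $V$ on $I$, and that this function does not depend on the tip. The controller therefore knows $z(t)$, and in particular $y_1(t)$, at time $t+\tau$.

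### B. Stabilizing control law and main result

The controller works in cycles of length $T$ and clears its memory between cycles. Within a cycle we use a local clock $t\in[-\tau,T-\tau]$. Set

$$\sigma=\frac{T-8\tau}3,\qquad t_1=2\tau,\qquad t_2=4\tau+\sigma,\qquad t_3=6\tau+2\sigma .$$

The *design data* of a cycle consist of an integer $m$, a small $\delta\in(0,1]$ and, for $1\le i\le m$ and $0\le j,k\le m$:

- bounded linear functionals $\ell_i$ on $\mathcal H$, functions $\varphi_i\in L^2(t_3,T)^2$, and real numbers $\lambda_{ijk}$;
- distinct times $r_i\in(t_1,t_1+\sigma)$ and $r_{ij}\in(t_2,t_2+\sigma)$.

They are chosen in Section V. With $h=\delta^2$ and $\Delta y(t)=y(t+h)-y(t)$, define

$$\mathcal J_{k,r}\,y=h^{-k-1}\big[\Delta^{k+1}y(r)-\Delta^{k+1}y(r-(k+1)h)\big].$$

This approximates the jump of $y^{(k+1)}$ at $r$. We take $\delta$ so small that the closed intervals of radius $(m+1)h$ around the times $r_i$, $r_{ij}$ are disjoint and lie in their respective windows.

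The controller computes the numbers

$$q_i=\ell_i(z(0)),\qquad q_{ij}=\delta^{-1}\mathcal J_{j,r_i}\,y_1,\qquad q_{ijk}=\delta^{-1}\mathcal J_{k,r_{ij}}\,y_1,\tag{10}$$

and the waves

$$\begin{aligned}
f_1&=-\mathbf 1_{(t_1,T)}\,\mathcal Ez(0)+\delta\sum_iq_i\mathbf 1_{(r_i,T)}\,e_1,\\
f_2&=\delta\sum_{i,j}q_{ij}\mathbf 1_{(r_{ij},T)}\,e_1,\qquad
f_3=\sum_{i,j,k}\lambda_{ijk}\,q_{ijk}\,\varphi_i .
\end{aligned}\tag{11}$$

It applies

$$V=\begin{cases}-Dw_t(1,\cdot)&\text{on }(-\tau,0),\\[2pt]
-\mathcal Lw(1,\cdot)+\mathcal P(f_1+f_2+f_3)&\text{on }(0,T-\tau).\end{cases}\tag{12}$$

Thus two rounds of small steps are sent to the tip, and the responses determine the correction $f_3$.

The law is linear. It is also a causal output feedback. Indeed, $f_l$ vanishes before $t_l$ and depends only on states at times in $[0,t_l-2\tau]$. By Lemma 3 it is known at time $t_l-\tau$, and by Lemma 2 the signal $\mathcal Pf_l$ vanishes until then.

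Define the set of tips

$$\Pi=\{(\theta,\xi):\theta\ne\sqrt\varepsilon\}\ \text{ if }a\ne0,\qquad \Pi=\{\theta_0\}\times\mathbb R\ \text{ if }a=0,$$

where in the second case $\theta_0\ne\sqrt\varepsilon$ is any known value.

**Theorem 1.** Let $\varepsilon,\mu,a$ be known and $T>8\tau$. Any sequence of cycles (10)–(12) defines a linear law that is well posed for every tip satisfying Assumption 1. Moreover:

**(a)** For every compact $K\subset\Pi$ there is a constant $M_K$ with the following property. For each $\omega>0$ there is one cycle whose periodic repetition gives

$$\|z(t)\|\le M_K\,e^{-\omega T\lfloor t/T\rfloor}\|z(0)\|\qquad\text{for all }p\in K,\ z(0)\in\mathcal H,\ t\ge0 .$$

**(b)** For every nonincreasing $\varrho:[0,\infty)\to(0,\infty)$ there is one sequence of cycles such that

$$\|z(t)\|\le C(p)\,\varrho(t)\,\|z(0)\|\qquad\text{for all }p\in\Pi,\ z(0)\in\mathcal H,\ t\ge0 .$$

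The function $C$ is bounded on compact subsets of $\Pi$.

When $K$ is a single point, (a) gives the estimate of [4, Theorem 1], now by output feedback. When $a\ne0$ and $\varrho(t)=e^{-t^2}$, (b) gives that estimate for all tips and all rates with the same law.

The next theorem shows that, on an open set of tips, one cannot let $\varrho$ vanish, drop the condition $a\ne0$, or use a static law.

**Theorem 2.** Consider linear laws that are well posed for all the tips in question. In (a) and (b), fix such a law, an initial state with $u(0,0)\ne0$, a number $c\in\mathbb R$, and the segment of tips

$$p(b)=(\sqrt\varepsilon-1/b,\ c/b),\qquad b\in[b_1,b_2],\quad b_1<b_2,\quad 0\notin[b_1,b_2].$$

**(a)** There are at most countably many $b$ for which $z(t)=0$ for all large $t$.

**(b)** If $a=0$ and $u(0,t)=O(e^{-\omega t})$ for each $b\in[b_1,b_2]$, then

$$\omega\le-c+\frac1{\tau_0}\log\frac{4\max\{|b_1|,|b_2|\}}{b_2-b_1}.$$

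**(c)** For every tip $(\theta,\xi_0)$ and every $\rho>0$ there is $\bar\omega<\infty$ with the following property. If a static law gives $\|z(t)\|\le C(\xi)e^{-\omega t}\|z(0)\|$ for all initial states and all tips $(\theta,\xi)$ with $|\xi-\xi_0|\le\rho$, then $\omega\le\bar\omega$.

## IV. Controller Analysis

### A. Propagation between the two ends

*Proof of Lemma 1.* First regard $R$ in (5) and the quantities

$$\rho_0=-\Xi w(0,\cdot)-de_1,\qquad \rho_1=v-L_1w(1,\cdot)-\kappa*w(1,\cdot)$$

as given. By Assumption 1, the boundary conditions read

$$Z(1,\cdot)=\rho_1,\qquad Y(0,\cdot)=Z(0,\cdot)-2D(D-\Theta)^{-1}\big(Z(0,\cdot)-\rho_0\big).$$

The characteristics determine first $Z$ and then $Y$. We recover $w$ from its initial value and $w_t=\frac12D^{-1}(Z-Y)$. Since $D(Z+Y)_t=(Z-Y)_x$, the identity $w_x=\frac12(Z+Y)$ is preserved in time.

Set

$$\mathcal N=\sup_te^{-\gamma t}\|(Z,Y)(\cdot,t)\|_{L^2}+\sup_x\|(Z,Y)(x,\cdot)\|_\gamma+\gamma^{1/2}\|(Z,Y)\|_\gamma ,$$

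where the last norm includes integration in $x$. Multiply the two equations in (5) by $e^{-2\gamma t}Z$ and $e^{-2\gamma t}Y$. Integrate over $(x,1)\times(0,t)$ and $(0,x)\times(0,t)$, respectively. This gives

$$\mathcal N\le C\big(\|z(0)\|+\|\rho_0\|_\gamma+\|\rho_1\|_\gamma+\gamma^{-1/2}\|R\|_\gamma\big),\tag{13}$$

with $C$ independent of $\gamma\ge\gamma_0$ and $p\in K$.

We have $\|w(x,\cdot)\|_\gamma\le C(\|z(0)\|+\gamma^{-1}\mathcal N)$ and $\|w_x\|_\gamma\le C\gamma^{-1/2}\mathcal N$. Convolution with $\kappa$ is bounded on $L^2_\gamma$, uniformly in $\gamma\ge\gamma_0$. Hence the unknown contributes at most $C\gamma^{-1}\mathcal N$ to the right side of (13). For large $\gamma$, the contraction principle gives existence and the estimate. The same inequality on $[0,t]$ gives uniqueness. Omitting $L_1$ and $\kappa$ proves the last assertion. ∎

*Proof of Lemma 2.* Let $z(0)=(w_0,w_1)$ and $\Lambda^+=\Lambda-J$. By Lemma 1 we may take Laplace transforms for large $\operatorname{Re}s$. By (4) and (7), the function $W=\hat w_x+\Lambda\hat w$ satisfies

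$$W_x-\Lambda^+W=-D^2(sw_0+w_1),\qquad W(1)=\hat v+Dw_0(1),\qquad W(0)=\hat f+Dw_0(0).$$

Therefore

$$\hat f=e^{-\Lambda^+}\hat v+\Big[e^{-\Lambda^+}Dw_0(1)-Dw_0(0)+\int_0^1e^{-x\Lambda^+}D^2(sw_0+w_1)\,dx\Big].\tag{14}$$

Neither $p$ nor $d$ appears in (14). Let $\mathcal Ez(0)$ be the restriction to $(0,T)$ of the wave $f$ obtained with $v=0$. The operator $\mathcal E$ is bounded, by Lemma 1 applied to any one tip.

On $\operatorname{Re}s\ge\gamma_0$ the matrix $\Lambda^+-sD$ is bounded. Estimating the Hermitian parts of $\pm\Lambda^+$ gives

$$|e^{\Lambda^+(s)}|\le Ce^{\tau\operatorname{Re}s},\qquad |e^{-\Lambda^+(s)}|\le Ce^{-\tau_0\operatorname{Re}s}.$$

Define $\widehat{\mathcal P\varphi}=e^{\Lambda^+}\hat\varphi$. By the Paley–Wiener theorem, the first bound shows that $\mathcal P$ is bounded and has property 1. The second bound and (14) give property 3. Property 2 follows from (14). ∎

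*Proof of Lemma 3.* We treat $x_*=0$; the other case is symmetric. Let $I_x=[t-\tau(1-x),\,t+\tau(1-x)]$ and $E(x)=\|(Z,Y,w)(x,\cdot)\|_{L^2(I_x)}$.

A characteristic followed from $\{x\}\times I_x$ towards $x=0$ stays in the triangle $\bigcup_{x'}\{x'\}\times I_{x'}$. Integrating (5) along characteristics, and $w_x=\frac12(Z+Y)$ in $x$, yields

$$E(x)\le CE(0)+C\int_0^xE(x')\,dx'.$$

So $E\le CE(0)$ by Gronwall's inequality. Next, for $i=1,2$,

$$Z_i(x,t)=Z_i(0,t+\tau_ix)-\int_0^xR_i\big(x',t+\tau_i(x-x')\big)\,dx' .$$

The same formula holds for $Y_i$, with $-\tau_i$ in place of $\tau_i$. Minkowski's inequality gives $\|(Z,Y)(\cdot,t)\|_{L^2}\le CE(0)$. Finally $|w(0,t)|\le C\|w(0,\cdot)\|_{H^1(I)}$, and these two quantities control $\|z(t)\|$. ∎

### B. The response of the tip

Let $p$ range over a compact set. Since $D-\Theta$ is invertible, integrating (9) gives a Volterra equation of the second kind. Its solution operator $(y(0),f)\mapsto y$ is bounded from $\mathbb R^2\times L^2(0,T)^2$ to $H^1(0,T)^2$, and is continuous in $p$ in operator norm.

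On an interval where the right side of (9) vanishes, we can differentiate (9) repeatedly, because $\kappa$ is smooth. On such an interval $y$ is smooth, and each of its derivatives is bounded by a multiple of $\|y\|_{H^1(0,T)}$, uniformly in $p$.

Suppose now that $y(0)=0$ and that the right side of (9) is $\varphi e_1$. Then $y_1=g*\varphi$, where $\hat g$ is the $(1,1)$ entry of $(\Lambda-s\Theta-\Xi)^{-1}$. In the coordinates

$$b=\frac1{\sqrt\varepsilon-\theta},\qquad c=b\,\xi,$$

the Schur complement formula gives

$$\hat g(s)=\frac b{s-c+b\,n(s)},\qquad n(s)=\Lambda_{11}-\tau_1s-\frac{(\Lambda_{12}+1)\Lambda_{21}}{\Lambda_{22}}.\tag{15}$$

The function $n$ does not depend on the tip.

The first two orders of (6) are $DL_1+L_1D=JD$ and $DL_2+L_2D=JL_1-L_1^2-N$. Hence

$$L_1=\frac1{\tau_1+\tau_2}\begin{bmatrix}0&-\tau_2\\\beta\tau_1&0\end{bmatrix},\qquad (L_2)_{11}=-\frac{\beta\tau_1}{2(\tau_1+\tau_2)^2}.$$

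It follows that $n(s)=\sum_{j\ge1}n_js^{-j}$ for large $|s|$, with

$$n_1=(L_2)_{11}-\frac{\beta\tau_1^2}{\tau_2(\tau_1+\tau_2)^2}=-\frac{\beta\tau_1(2\tau_1+\tau_2)}{2\tau_2(\tau_1+\tau_2)^2}.\tag{16}$$

Thus $n_1\ne0$ when $a\ne0$. When $a=0$, the matrix $D+\zeta L_1$ solves (6) exactly, so $n\equiv0$ and $g(t)=be^{ct}$.

In all cases $\hat g$ is holomorphic at infinity, and

$$\hat g(s)=\sum_{k\ge0}g_k(p)\,s^{-k-1},\qquad g(t)=\sum_{k\ge0}g_k(p)\frac{t^k}{k!},$$

with $|g_k|\le C^{k+1}$ on compact sets of tips. The step response

$$S(t)=\int_0^{\max\{t,0\}}g(r)\,dr$$

is continuous and is smooth on each side of $t=0$. Its derivative of order $k+1$ jumps by $g_k(p)$ at $t=0$.

One round of probing can therefore multiply a number by any $g_j(p)$, and two rounds by any product $g_j(p)g_k(p)$. The following result says that these products are enough.

**Theorem 3.** For every compact $K\subset\Pi$, the products $g_jg_k$, $j,k\ge0$, span a dense subspace of $C(K)$.

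*Proof.* If $a=0$, then $b$ is constant on $\Pi$ and $g_0g_k=b^{k+2}\xi^k$. The claim is then the Weierstrass theorem.

Let $a\ne0$ and put $\tilde n(\zeta)=n(1/\zeta)$. By (15), $g_k=b\pi_k$, where

$$\Gamma(\zeta):=\sum_k\pi_k\zeta^k=\frac1{1-c\zeta+b\zeta\,\tilde n(\zeta)}.$$

Each $\pi_k$ is a polynomial in $(b,c)$. As a polynomial in $c$, it is monic of degree $k$. Introduce the formal power series

$$Q(\zeta,\zeta')=(\zeta-\zeta')\Gamma(\zeta)\Gamma(\zeta'),\qquad \nu(\zeta,\zeta')=\frac{\tilde n(\zeta)-\tilde n(\zeta')}{\zeta-\zeta'}.$$

Let $\mathcal W\subset\mathbb R[b,c]$ be the real span of the coefficients of $Q$. It is contained in the span of the products $\pi_j\pi_k$.

The terms containing $c$ cancel in the expression

$$\frac{\zeta}{\Gamma(\zeta')}-\frac{\zeta'}{\Gamma(\zeta)}=(\zeta-\zeta')(1-b\zeta\zeta'\nu).$$

Multiplying by $\Gamma(\zeta)\Gamma(\zeta')$ gives

$$Q-\zeta\zeta'\,b\nu Q=\zeta\Gamma(\zeta)-\zeta'\Gamma(\zeta').\tag{17}$$

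The right side has no monomial divisible by $\zeta\zeta'$. Hence every coefficient of $b\nu Q$ is a coefficient of $Q$.

The coefficients of $\nu$ are real constants, and $\nu(0,0)=n_1\ne0$ by (16). So $\nu$ has a formal inverse whose coefficients are real constants. It follows that every coefficient of $bQ$ lies in $\mathcal W$. In other words, $b\mathcal W\subset\mathcal W$.

The coefficient of $\zeta^{k+1}$ in $Q$ is $\pi_k$. Thus $\mathcal W$ contains $b^r\pi_k$ for all $r,k\geq0$. Induction on the degree in $c$ gives $\mathcal W=\mathbb R[b,c]$. The products $g_jg_k$ therefore span $b^2\,\mathbb R[b,c]$. This space is dense in $C(K)$, because $(b,c)$ separates the points of $K$ and $b$ does not vanish there. ∎

The first instance of (17) is $g_1^2-g_0g_2=n_1b^3$. Two rounds thus produce a third power of $b$, which they cannot do when $a=0$.

## V. Stability and Well-posedness of Closed Loop

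This section proves Theorem 1.

### A. Well-posedness of the closed-loop system

Fix any design data and any tip. Lemma 1 gives the solution on $[-\tau,0]$, and then on $[0,t_1-\tau]$, where $v=0$. This determines $f_1$. Lemma 1 with $v=\mathcal Pf_1$ extends the solution to $t_2-\tau$, which determines $f_2$. In the same way we reach $t_3-\tau$, determine $f_3$, and complete the cycle.

Each step has a unique solution. It depends boundedly on the initial state and on $d$, uniformly on compact sets of tips. Concatenating cycles proves well-posedness, with constants that are uniform on compact sets of tips and bounded time intervals.

### B. Choice of the design data

We use the local clock, take $d=0$, and write $z_0=z(0)=(w_0,w_1)$. Fix a compact $K\subset\Pi$. Constants $C_K$ depend only on $K,T,\varepsilon,\mu,a$.

We first construct the correction that a controller knowing $p$ could use. Let $\bar y$ solve

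$$\mathcal T_p\bar y=\mathbf 1_{(0,t_1)}\mathcal Ez_0\quad\text{on }(0,T),\qquad \bar y(0)=w_0(0).$$

Fix a smooth function $\chi$ equal to $1$ on $[0,t_3]$ and to $0$ on $[t_3+\sigma,T]=[T-2\tau,T]$. Define

$$F_pz_0=(D-\Theta)\dot\chi\,\bar y+\kappa*(\chi\bar y)-\chi\,(\kappa*\bar y).$$

This function vanishes before $t_3$, and

$$\mathcal T_p(\chi\bar y)=\mathbf 1_{(0,t_1)}\mathcal Ez_0+F_pz_0.\tag{18}$$

No derivative of $\bar y$ occurs in $F_pz_0$, and the embedding $H^1(0,T)\subset L^2(0,T)$ is compact. Hence $F_p:\mathcal H\to L^2(t_3,T)^2$ is compact. By Section IV-B it is continuous in $p$ in operator norm.

Let $\eta'\in(0,1]$. Cover $K$ by finitely many open sets, on each of which $F_p$ is within $\eta'/2$ of a fixed operator of finite rank. A partition of unity gives finitely many $\phi_i\in C(K)$, $\ell_i\in\mathcal H^*$ and $\varphi_i\in L^2(t_3,T)^2$ such that $\sum_i\phi_i(p)\ell_i(\cdot)\varphi_i$ is within $\eta'/2$ of $F_p$ on $K$.

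Now approximate each $\phi_i$ by Theorem 3. After adding zero terms if necessary, we obtain $m$ and $\lambda_{ijk}$ such that

$$\Big\|F_pz_0-\sum_{i,j,k}\lambda_{ijk}\,g_j(p)g_k(p)\,\ell_i(z_0)\,\varphi_i\Big\|_{L^2}\le\eta'\|z_0\|\qquad(p\in K,\ z_0\in\mathcal H).\tag{19}$$

Choose any distinct times $r_i,r_{ij}$ in their windows. It remains to choose $\eta'$ and $\delta$.

### C. Contraction over one cycle

**Proposition 1.** For every compact $K\subset\Pi$ there is $M_K\ge1$ such that, for every $\eta\in(0,1]$, some design data give

$$\sup_{-\tau\le t\le T-\tau}\|z(t)\|\le M_K\|z(-\tau)\|,\qquad \|z(T-\tau)\|\le\eta\,\|z(-\tau)\|$$

for all $p\in K$ and all initial states.

*Proof.* Take the data of Section V-B. For the analysis, continue the second formula of (12) up to time $T$. This does not change the solution before $T-\tau$. By Lemmas 1 and 2,

$$\|z_0\|\le C_K\|z(-\tau)\|,\qquad f=\mathcal Ez_0+f_1+f_2+f_3\quad\text{on }(0,T).$$

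Below, $C'$ may depend on $K$ and on all the design data except $\delta$.

*Step 1: the measurements.* Since $f_3$ vanishes before $t_3$, on $(t_1,t_3)$ we have

$$y_1(t)=\bar y_1(t)+\delta\sum_iq_iS(t-r_i)+\delta\sum_{i,j}q_{ij}S(t-r_{ij}).\tag{20}$$

By Section IV-B, the derivatives of $\bar y_1$ up to order $m+2$ are bounded by $C'\|z_0\|$ on this interval.

In the first window the last sum in (20) vanishes. On each side of $r_i$, the derivatives of $y_1$ up to order $m+2$ are therefore bounded by $C'\|z_0\|$. At $r_i$, the function $y_1$ is continuous and $y_1^{(j+1)}$ jumps by $\delta q_ig_j(p)$.

Each of the two difference quotients in $\mathcal J_{j,r_i}y_1$ equals $y_1^{(j+1)}$ at a point within $(j+1)h$ of $r_i$, on the corresponding side. Thus $|\mathcal J_{j,r_i}y_1-\delta q_ig_j(p)|\le C'h\|z_0\|$. Since $h=\delta^2$,

$$|q_{ij}-g_j(p)q_i|\le C'\delta\|z_0\|.$$

In particular $|q_{ij}|\le C'\|z_0\|$. The same argument now applies at $r_{ij}$ and gives $|q_{ijk}-g_k(p)q_{ij}|\le C'\delta\|z_0\|$. Hence

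$$|q_{ijk}-g_j(p)g_k(p)\ell_i(z_0)|\le C'\delta\|z_0\|.\tag{21}$$

*Step 2: the incoming wave.* The steps in $f_1$ and $f_2$ have $L^2$ norm at most $C'\delta\|z_0\|$. By (11), (19) and (21),

$$\|f-\mathbf 1_{(0,t_1)}\mathcal Ez_0-F_pz_0\|_{L^2(0,T)}\le(\eta'+C'\delta)\|z_0\|\le2\eta'\|z_0\|,\tag{22}$$

once $\delta$ is small enough. We fix such a $\delta$. It does not depend on $p\in K$ or on $z_0$.

*Step 3: the transient.* Since $\eta'\le1$, (22) gives

$$\|f_1+f_2+f_3\|_{L^2}=\|f-\mathcal Ez_0\|_{L^2}\le C_K\|z_0\|.$$

Lemma 1 and the boundedness of $\mathcal P$ yield the first assertion, with $M_K$ independent of $\eta'$.

*Step 4: the final state.* The functions $y$ and $\chi\bar y$ have the same initial value. By (9), (18) and (22),

$$\|y-\chi\bar y\|_{H^1(0,T)}\le C_K\eta'\|z_0\|.$$

On $[T-2\tau,T]$ we have $\chi=0$, and $w_x(0,\cdot)=-\Theta\dot y-\Xi y$. Lemma 3 with $x_*=0$ gives $\|z(T-\tau)\|\le C_K\eta'\|z(-\tau)\|$. The constant $C_K$ does not depend on the design data, so we may choose $\eta'=\min\{1,\eta/C_K\}$ at the outset. ∎

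### D. Completion of the proof of Theorem 1

We return to the original clock, in which cycle $l=0,1,\dots$ occupies $[lT,(l+1)T]$.

For (a), repeat the cycle of Proposition 1 with $\eta=e^{-\omega T}$.

For (b), choose increasing compact sets $K_l\subset\Pi$ such that every compact subset of $\Pi$ lies in one of them. The constants $M_{K_l}$ do not depend on $\eta$. We may therefore use in cycle $l$ the design data for $K_l$ and

$$\eta_l=\min\big\{1,\ \varrho((l+2)T)/M_{K_{l+1}}\big\}.$$

Let $p\in K_{l_0}$, $l>l_0$ and $t\in[lT,(l+1)T]$. Then

$$\|z(t)\|\le M_{K_l}\,\eta_{l-1}\|z(l_0T)\|\le\varrho((l+1)T)\,\|z(l_0T)\|\le\varrho(t)\,\|z(l_0T)\|.$$

On $[0,(l_0+1)T]$, Section V-A gives $\|z(t)\|\le C\|z(0)\|$ uniformly for $p\in K_{l_0}$, and $\varrho$ has a positive lower bound. This proves (b). ∎

## VI. Limitations of Linear Feedback

This section proves Theorem 2. We begin with the fact that no law can change the short-time response of the tip.

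Consider a well-posed linear law, with $z(0)=0$ and $d=0$ before time $r$. By uniqueness, $w=0$ before $r$. The signal $v:=V+\mathcal Lw(1,\cdot)$ therefore also vanishes before $r$. On any bounded interval, $w$ is the solution of Lemma 1 for this $v$. Property 3 of Lemma 2 and (9) then give

$$y_1=g*d\quad\text{on }[0,r+\tau_0].\tag{23}$$

### A. Finite-time convergence and the case $a=0$

Put $\phi=\dot y_1-cy_1$. For the tip $p(b)$, the first condition in (2) reads

$$(u_x+\sqrt\varepsilon\,u_t-\alpha)|_{x=0}=\phi/b-d.\tag{24}$$

Fix $t>0$. For the tip $p(b_1)$, the given initial state and an arbitrary force $d$, write

$$\phi=\phi_*+b_1(d+\mathcal Vd),\tag{25}$$

where $\phi_*$ is the response to $d=0$. By well-posedness, this defines a bounded causal operator $\mathcal V$ on $L^2(0,t)$.

Let $g$ be the kernel of the tip $p(b_1)$, so that $g(0)=b_1$. If $d$ vanishes before $r$, then (23) gives

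$$\mathcal Vd=b_1^{-1}(\dot g-cg)*d\quad\text{on }[0,r+\tau_0].\tag{26}$$

Split $(0,t)$ into intervals of length at most $\tau_0$. Then $\mathcal V$ is block lower triangular. By (26), its diagonal blocks are Volterra operators with continuous kernels. So $I-\lambda\mathcal V$ is invertible for every $\lambda\in\mathbb C$.

By (24), the unforced solution for the tip $p(b)$ is also the solution for the tip $p(b_1)$ with force $d=(1/b_1-1/b)\phi$. Substituting this force in (25) gives

$$\phi=\frac b{b_1}\Big(I-\big(\tfrac b{b_1}-1\big)\mathcal V\Big)^{-1}\phi_* .\tag{27}$$

Consequently the tip displacement

$$P_t(b):=u(0,t)=e^{ct}u(0,0)+\int_0^te^{c(t-r)}\phi(r)\,dr$$

extends to an entire function of $b$, with $P_t(0)=e^{ct}u(0,0)\ne0$. Each $P_t$ therefore has at most countably many zeros. Letting $t$ run over the positive integers proves (a).

Now let $a=0$. Then $\dot g=cg$, so by (26) the operator $\mathcal V$ delays supports by $\tau_0$. For $t=k\tau_0$ we get $\mathcal V^k=0$. By (27), $P_{k\tau_0}$ is a polynomial of degree at most $k$.

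We use the Remez inequality [2, Sec. 5.1] in the following form. If $P$ is a real polynomial of degree at most $k$, and $E$ is a subset of positive measure of a bounded interval $I$, then

$$\sup_I|P|\le(4|I|/|E|)^k\sup_E|P|.$$

Let $I$ be the smallest interval containing $0$ and $[b_1,b_2]$. Under the hypothesis of (b), the closed sets

$$E_M=\{b\in[b_1,b_2]:\ |P_{k\tau_0}(b)|\le Me^{-\omega k\tau_0}\text{ for all }k\ge1\}$$

increase to $[b_1,b_2]$ as $M\to\infty$. For large $M$ and all $k$,

$$e^{ck\tau_0}|u(0,0)|=|P_{k\tau_0}(0)|\le(4|I|/|E_M|)^k\,Me^{-\omega k\tau_0}.$$

Take $k$-th roots, let $k\to\infty$, and then let $M\to\infty$. This proves (b). ∎

### B. Static laws

We adapt the conformal mapping argument that Tannenbaum used for gain margins [16]. Suppose that a static law attains a rate $\omega>0$ as in (c), and let $0<\omega'<\omega$.

Take $z(0)=0$ and a force $d$ supported in $[k,k+1]$. Since the law is static and well posed, the response vanishes before $k$, and

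$$\|y_1\|_{H^1(l,l+1)}\le Ce^{-\omega(l-k)}\|d\|_{L^2}\qquad(l\ge k).$$

By Young's inequality for sequences, the maps $d\mapsto y_1$ and $d\mapsto\dot y_1$ are bounded on $L^2_{-\omega'}$. They commute with right shifts.

The bounded operators on $L^2_\gamma$ that commute with right shifts are exactly the Laplace multipliers by bounded holomorphic functions on $\operatorname{Re}s>\gamma$, and the operator norm equals the supremum norm [7], [8]. So $\hat y_1=G_\xi\hat d$, where $G_\xi$ and $sG_\xi$ are bounded and holomorphic on $\operatorname{Re}s>-\omega'$.

Write $G=G_{\xi_0}$. The tip $(\theta,\xi)$ with force $d$ is the tip $(\theta,\xi_0)$ with force $d+(\xi-\xi_0)y_1$. Hence

$$G_\xi\,\big(1-(\xi-\xi_0)G\big)=G .$$

This identity excludes $(\xi-\xi_0)G(s)=1$. Thus $\rho G$ omits $(-\infty,-1]\cup[1,\infty)$. The function

$$\Psi(\zeta)=\frac \zeta{1+\sqrt{1-\zeta^2}}$$

maps the complement of these rays holomorphically into the unit disc. So the multiplier $\Psi(\rho G)$ is a contraction on $L^2_{-\omega'}$.

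For $|\zeta|<1$ we have $\Psi(\zeta)=\sum_{k\ge1}\Psi_k\zeta^k$, with $\Psi_1=\frac12$ and $|\Psi_k|\le1$. Since $sG$ is bounded, the series for $\Psi(\rho G)$ converges uniformly when $\operatorname{Re}s$ is large. By (23) with $r=0$, the contraction therefore acts on $[0,\tau_0]$ as convolution with

$$\psi=\sum_{k\ge1}\Psi_k\,\rho^k\,g^{*k},$$

where $g$ is the kernel of the tip $(\theta,\xi_0)$. The function $\psi$ is continuous, does not depend on the law, and satisfies $\psi(0)=\rho g(0)/2\ne0$.

Applying the contraction to $e^{-\omega't}\mathbf 1_{(0,\tau_0)}$ gives

$$\int_0^{\tau_0}\Big|\int_0^te^{\omega'r}\psi(r)\,dr\Big|^2dt\le\tau_0 .$$

Near $0$, the function $\psi$ has constant sign and is bounded away from zero. The left side therefore tends to infinity with $\omega'$. This bounds $\omega'$, and hence $\omega$, independently of the law, and proves (c). ∎

## VII. Concluding Remarks

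For a Timoshenko beam with known interior coefficients and $a\ne0$, rapid stabilization by linear feedback requires no knowledge of the tip beyond $\theta\ne\sqrt\varepsilon$. The reason is the nonzero coefficient (16), which lets two rounds of probing approximate any continuous dependence on the tip.

The result concerns what linear feedback can achieve with exact measurements, and we have not tested it numerically. The design data come from an approximation argument. The gains are bounded on bounded time intervals, but those in (10) become very large as $\eta\to0$. We claim no margin against measurement noise, loop delays or errors in $\varepsilon,\mu,a$. It would be useful to find the smallest noise gain compatible with a given rate, and to decide whether $a$ can also be left unknown.

## References

[1] H. Anfinsen and O. M. Aamo, *Adaptive Control of Hyperbolic PDEs*, Springer, 2019.

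[2] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, 1995.

[3] D. Bresch-Pietri and M. Krstic, "Output-feedback adaptive control of a wave PDE with boundary anti-damping," *Automatica*, 50, 1407–1415, 2014.

[4] G. Chen, R. Vazquez and M. Krstic, "Rapid stabilization of Timoshenko beam by PDE backstepping," *IEEE Trans. Automat. Contr.*, 69(2), 1141–1148, 2024; arXiv:2207.04746.

[5] G. Chen, R. Vazquez, J. Qiao and M. Krstic, "Block backstepping for isotachic hyperbolic PDEs and multilayer Timoshenko beams," arXiv:2310.11416, 2023.

[6] B. Engquist and A. Majda, "Absorbing boundary conditions for the numerical simulation of waves," *Math. Comp.*, 31, 629–651, 1977.

[7] Y. Fourès and I. E. Segal, "Causality and analyticity," *Trans. Amer. Math. Soc.*, 78, 385–405, 1955.

[8] G. Weiss, "Representation of shift-invariant operators on $L^2$ by $H^\infty$ transfer functions: an elementary proof, a generalization to $L^p$, and a counterexample for $L^\infty$," *Math. Control Signals Systems*, 4, 193–203, 1991.

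[9] X. Huang and J. Wang, "Rapid boundary stabilization of two-dimensional elastic plates with in-domain aeroelastic instabilities," arXiv:2602.10567, 2026.

[10] P. P. Khargonekar, K. Poolla and A. Tannenbaum, "Robust control of linear time-invariant plants using periodic compensation," *IEEE Trans. Automat. Contr.*, 30(11), 1088–1096, 1985.

[11] J. U. Kim and Y. Renardy, "Boundary control of the Timoshenko beam," *SIAM J. Control Optim.*, 25(6), 1417–1429, 1987.

[12] M. Krstic, A. A. Siranosian and A. Smyshlyaev, "Backstepping boundary controllers and observers for the slender Timoshenko beam: Part I—Design," *Proc. American Control Conference*, 2412–2417, 2006.

[13] T. Li, *Controllability and Observability for Quasilinear Hyperbolic Systems*, AIMS, 2010.

[14] D. E. Miller, "A new approach to model reference adaptive control," *IEEE Trans. Automat. Contr.*, 48(5), 743–757, 2003.

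[15] S. Schmidt, N. Gehring and A. Irscheid, "Flatness-based control of a Timoshenko beam," arXiv:2603.29490, 2026.

[16] A. Tannenbaum, "Feedback stabilization of linear dynamical plants with uncertainty in the gain factor," *Int. J. Control*, 32(1), 1–16, 1980.

[17] C. Wang and J. Wang, "Output-feedback boundary control of thermally and flow-induced vibrations in slender Timoshenko beams," arXiv:2503.21281, 2025.
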